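# Inexact Trust Region Method with an Optimal Convergence Rate for Nonlinear Equations under an Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukšan's convergence theorem for an inexact trust region method assumes the angle condition $\|f\|\|Jf\|\le Cf^TJf$, a bounded condition number of the Jacobian matrix $J$, and absence of breakdown. We give a randomized trust region method that needs neither of the last two assumptions when a level set of $\|f\|$ lies within a distance $D$ of the starting point. The method uses the constants $C$ and $D$. If the angle condition holds on the level set and $J$ has Lipschitz constant $L$, the expected residual after $k$ iterations is $O(C^4LD^2/k^3)$ in every dimension, even for nonmonotone systems with singular Jacobian matrices. For $C$ above an absolute constant, $k\ge C^3$ and large dimension, no method using $k$ evaluations of $f$ and $J$ improves this bound by more than a constant factor. If the angle condition holds only at the iterates, the residuals still tend to zero.

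**Key Words.** nonlinear equations, trust region methods, singular Jacobian matrices, worst-case complexity

## 1. Introduction

Consider a continuously differentiable mapping $f:\mathbb R^n\to\mathbb R^n$ with Jacobian matrix $J(x)$, and the system

$$f(x)=0. \tag{1}$$

All norms are Euclidean or induced by the Euclidean norm. A trust region method looks for a vector $d$ that makes $\|J(x)d+f(x)\|$ small subject to $\|d\|\le\Delta$, and it judges the point $x+d$ by the function $F=\|f\|^2/2$.

Lukšan (Ref. 1) computes $d$ by the smoothed CGS algorithm. His Theorem 2.1 asserts that $\liminf\|f(x_k)\|=0$ if $f$ and its first two derivatives are bounded, CGS never breaks down, and the iterates satisfy

$$\|f(x)\|\,\|J(x)f(x)\|\le C\,f(x)^TJ(x)f(x), \tag{2}$$

$$\|J(x)\|\,\|J(x)^{-1}\|\le C'. \tag{3}$$

We call (2) the *angle condition*. It is written without division, so $Jf=0$ is allowed. It holds for strongly monotone Lipschitz mappings, but it implies neither monotonicity nor nonsingularity. For example, it holds with $C=1$ for $f(x)=\rho(x)(x-x^\star)$ whenever $\rho>0$ and $\|f\|$ is nondecreasing along the rays from $x^\star$.

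Two remarks on this theorem explain our approach. First, its proof gives only $\liminf\|J^Tf\|=0$, and a further hypothesis is necessary: the function $f(x)=2+\arctan x$ satisfies all the assumptions and is bounded away from zero. We shall assume a bounded level set. Second, under (2) alone $F$ is an unsuitable merit function. Every nondecreasing smooth function of one variable satisfies (2), so $F$ can have local minima that are not roots.

Other theories exclude such points by regularity or monotonicity. The analysis of inexact Newton methods (Refs. 2-3) reaches a root through nonsingularity of $J$, or through the assumed approximate solvability of the linearized equations. The spectral residual method of Ref. 4 steps along $\pm f$ and leads to points with $f^TJf=0$, which need not be roots under (2).

Among the quantitative results, suppose that $J$ has Lipschitz constant $L$ and $\|J^{-1}\|\le1/\sigma$. Then $O(H)$ iterations, where $H=L\|f(x_0)\|/\sigma^2$, reach the region of quadratic convergence (Refs. 5-6). Yudin and Gasnikov (Ref. 7) show that this order is optimal for Gauss-Newton-type methods on underdetermined systems of full row rank. They also obtain the rate $O(k^{-2})$ under a convexity-type assumption. For monotone equations with Lipschitz Jacobian matrix, the optimal residual rate is $k^{-5/2}$ up to logarithmic factors (Refs. 8-9). None of these results determines the complexity of solving (1) under (2).

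We determine it here. Given $x_0$ and constants $C\ge1$, $D>0$, put

$$\mathcal L=\{x:\|f(x)\|\le(1+1/C)\|f(x_0)\|\},\qquad \mathcal B=\{x:\|x-x_0\|\le4D\}.$$

We use the following assumptions.

**(A1)** The mapping $f$ is continuously differentiable, and $\|x-x_0\|\le D$ for all $x\in\mathcal L$.

**(A2)** $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal B$.

**(A3)** Condition (2) holds for all $x\in\mathcal L$.

Section 2 gives a method that uses $C$ and $D$, evaluates two Jacobian matrices per iteration, and under (A1)-(A3) satisfies

$$\mathbb E\|f(x_k)\|=O(C^4LD^2/k^3). \tag{4}$$

If (A1) holds and (2) is known only at the iterates, as in Ref. 1, the same method gives $f(x_k)\to0$. For systems satisfying (A3) with a globally Lipschitz $J$ and $\|J^{-1}\|\le1/\sigma$, restarts replace the count $O(H)$ by an expected count $O(C^{4/3}H^{1/3})$. Section 3 proves that (4) is optimal under (A1)-(A3) in all of $k$, $C$, $L$ and $D$, provided that $C$ and $n$ are large and $k\ge C^3$.

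Several ingredients are known. Adding a decreasing multiple of $x-x_0$ to $f$ is iterative regularization or anchoring (Refs. 8-10). The flow $x'=-f(x)$ underlies pseudo-transient continuation (Ref. 11). Sampling a random point of a segment is used in nonsmooth optimization (Ref. 12). The observation behind (4) is that, under (2), a trajectory of this flow can bend only in proportion to the decrease of the regularized residual. A long straight step therefore stays close to the trajectory until a useful decrease has occurred, and a short trust region step recovers that decrease.

## 2. Inexact Trust Region Method Based on a Regularized Residual

We begin with the merit function that replaces $F$. Let $R=4CD$. For $\mu\ge0$ define the regularized residual and its Jacobian matrix,

$$h_\mu(x)=f(x)+(\mu/R)(x-x_0),\qquad A_\mu(x)=J(x)+(\mu/R)I.$$

If $\|x-x_0\|\le D$, then

$$\|h_\mu(x)-f(x)\|\le\mu/(4C)\le\mu/4, \tag{5}$$

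and all difference quotients of the function $\mu\mapsto\mu-\|h_\mu(x)\|$ lie in $[3/4,5/4]$. This function therefore has exactly one zero $\Phi(x)\ge0$, which is found from a quadratic equation. By (5),

$$(3/4)\Phi(x)\le\|f(x)\|\le(5/4)\Phi(x). \tag{6}$$

We put $\Phi(x)=\infty$ if $\|x-x_0\|>D$. Note that $\Phi(x_0)=\|f(x_0)\|$.

The linearization error, which is the same for $f$ and $h_\mu$, is measured by

$$\Gamma(\Delta)=\max\{\|f(y+d)-f(y)-J(y)d\|:\ y,\,y+d\in\mathcal B,\ \|d\|\le\Delta\}.$$

Uniform continuity of $J$ on $\mathcal B$ gives $\Gamma(\Delta)=o(\Delta)$ as $\Delta\to0$, and (A2) gives $\Gamma(\Delta)\le L\Delta^2/2$.

In Lemmas 2.1-2.5 we assume (A1) and fix a point $x$ with $0<\mu=\Phi(x)\le\|f(x_0)\|$. We write $h=h_\mu$ and $A=A_\mu$, so that $\|h(x)\|=\mu$.

**Lemma 2.1** Let $z\in\mathcal B$. If $\|h(z)\|\le\mu$, then $z\in\mathcal L$. In any case,

$$\min(\mu,\Phi(z))\le\mu-(4/5)\max(0,\mu-\|h(z)\|). \tag{7}$$

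**Proof:** If $\|h(z)\|>\mu$, then (7) is trivial. Otherwise $\|f(z)\|\le\mu+4D\mu/R=(1+1/C)\mu$, so $z\in\mathcal L$ and $\|z-x_0\|\le D$. The bounds on the difference quotients now give $\Phi(z)\le\mu$ and $\mu-\|h(z)\|\le(5/4)(\mu-\Phi(z))$. □

**Lemma 2.2** Let (2) hold at a point $z\in\mathcal L$ with $3\mu/4\le\|h(z)\|\le\mu$. Then, at this point,

$$\frac{h^TAf}{\|h\|}\ge\frac{\|Jf\|}{4C}+\frac{\mu^2}{2R}. \tag{8}$$

**Proof:** By (5), $\|f\|\ge\mu/2$. From (2) and (5),

$$h^TJf\ge f^TJf-\frac{\mu}{4C}\|Jf\|\ge\frac{\|f\|-\mu/4}{C}\|Jf\|\ge\frac{\|h\|\,\|Jf\|}{4C}.$$

Also $h^Tf\ge\|h\|(\|h\|-\mu/4)\ge\mu\|h\|/2$. Since $h^TAf=h^TJf+(\mu/R)h^Tf$, we obtain (8). □

For a parameter $0<\theta\le1/(2C)$ we construct two trial points.

**(D1) Direct step.** With $f$, $h$ and $A$ evaluated at $x$, find $d$ such that

$$\|d\|\le5CD\theta,\qquad \|h+Ad\|\le\min_{0\le t\le\theta R/\mu}\|h-tAf\|. \tag{9}$$

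The trial point is $x+d$.

**(D2) Predictor and corrector.** Draw $t$ uniformly from $[0,\theta R]$ and put

$$y=y(t)=x-tf(x)/\mu,\qquad\Delta=5C^2D\theta^2.$$

Find $\hat d$ such that

$$\|\hat d\|\le\Delta,\qquad\|h(y)+A(y)\hat d\|\le\min_{\|e\|\le\Delta}\|h(y)+A(y)e\|+\theta\mu/8. \tag{10}$$

The trial point is $y+\hat d$.

By (6), the best vector $-tf$ in (9) is itself an admissible $d$, and it costs one product with $J$. One may therefore apply the truncated smoothed CGS algorithm of Ref. 1 to $Ad+h=0$, stop it at any time, and keep the better of the two vectors. A breakdown is then harmless. Problem (10) is a convex least squares problem with a positive tolerance. It can be solved iteratively by products with $J(y)$ and $J(y)^T$.

**Lemma 2.3** Let (2) hold at $x$ and let $\theta\le1/(8C^2)$. Then

$$\min(\mu,\Phi(x+d))\le(1-\theta/5)\mu+(4/5)\Gamma(5CD\theta).$$

**Proof:** Put $\beta=h^TAf/\mu$. From (6) and (8) we have $\beta\ge\mu^2/(2R)$ and

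$$\|Af\|\le\|Jf\|+5\mu^2/(4R)\le4C\beta.$$

Hence $t=\theta\mu/(2\beta)$ is admissible in (9), and

$$\|h+Ad\|^2\le\mu^2-2t\mu\beta+16C^2t^2\beta^2=\mu^2(1-\theta+4C^2\theta^2)\le\mu^2(1-\theta/2).$$

Since $x+d\in\mathcal B$, it follows that $\|h(x+d)\|\le(1-\theta/4)\mu+\Gamma(5CD\theta)$. Now use (7). □

The trust region in (D2) has radius of order $\theta^2$ rather than $\theta$. The next two lemmas show that this step nevertheless gains a fraction of order $\theta$ on average.

**Lemma 2.4** Let (A3) hold. There is a continuous curve $z(t)\in\mathcal L$, $0\le t\le R/2$, such that $p(t)=\mu-\|h(z(t))\|$ satisfies

$$p(t)\ge\frac{\mu t}{2R},\qquad\|z(t)-y(t)\|\le\frac{5C}{\mu}\int_0^tp(s)\,ds. \tag{11}$$

**Proof:** By Lemma 2.1, the compact set $\mathcal S=\{z\in\mathcal B:3\mu/4\le\|h(z)\|\le\mu\}$ lies in $\mathcal L$, and thus in the interior of $\mathcal B$. Solve $z'=-f(z)/\mu$ with $z(0)=x$. While $z(t)\in\mathcal S$, Lemma 2.2 gives

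$$p'(t)=\frac{h^TAf}{\mu\|h\|}\ge\frac1{4C}\Big\|\frac{d}{dt}f(z(t))\Big\|+\frac{\mu}{2R}. \tag{12}$$

So $\|h\|$ decreases strictly, and the solution exists and stays in $\mathcal S$ up to a time $t_1\le R/2$ at which $p(t_1)=\mu/4$. For $t\le t_1$, integration of (12) gives $p(t)\ge\mu t/(2R)$ and

$$\|z'(t)-y'(t)\|=\|f(z(t))-f(x)\|/\mu\le4Cp(t)/\mu.$$

For $t_1<t\le R/2$ define $z(t)=z(t_1)$. Then $p(t)=\mu/4\ge\mu t/(2R)$, and by (6),

$$\|z'(t)-y'(t)\|=\|f(x)\|/\mu\le5/4\le5Cp(t)/\mu.$$

Integrating these bounds from $z(0)=y(0)$ proves (11). □

**Lemma 2.5** Let (A3) hold. Then

$$\mathbb E\min(\mu,\Phi(y+\hat d))\le(1-\theta/10)\mu+(8/5)\Gamma(5C^2D\theta^2).$$

**Proof:** Put $\ell=\theta R\le R/2$. By (11), $\int_0^\ell p\ge\mu\theta\ell/4$. Choose $\tau\le\ell$ with $\int_0^\tau p=\mu\theta\ell/4$. For $t\le\tau$, the second inequality in (11) gives

$$\|z(t)-y(t)\|\le5C\theta\ell/4=\Delta\le5D/4.$$

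Hence $y$ and $y+\hat d$ lie in $\mathcal B$, and $e=z(t)-y(t)$ is admissible in (10). Using the linearization error twice, we get

$$\|h(y+\hat d)\|\le\|h(y)+A(y)e\|+\theta\mu/8+\Gamma(\Delta)\le\mu-p(t)+\theta\mu/8+2\Gamma(\Delta).$$

Discarding the nonnegative contribution of $t>\tau$, we obtain

$$\mathbb E\max(0,\mu-\|h(y+\hat d)\|)\ge\frac1\ell\int_0^\tau\big(p(t)-\theta\mu/8-2\Gamma(\Delta)\big)\,dt\ge\theta\mu/8-2\Gamma(\Delta).$$

Here the expectation may be restricted to the event $t\le\tau$, on which (7) applies. On the complementary event we use $\min(\mu,\Phi)\le\mu$. This proves the lemma. □

The two steps are combined as follows.

**Algorithm 2.1**

*Data:* $x_0\in\mathbb R^n$, $C\ge1$, $D>0$.

*Step 1:* Find $d_0$ with $\|d_0\|\le D$ for which $\|f(x_0)+J(x_0)d_0\|$ is at most twice its minimum over this ball. Let $x_1$ be the one of $x_0$, $x_0+d_0$ with the smaller value of $\Phi$. Set $k:=1$.

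*Step 2:* If $f(x_k)=0$, stop. Otherwise set $x:=x_k$, $\mu:=\Phi(x_k)$ and $\theta:=\min(40/k,\,1/(2C))$.

*Step 3:* Compute $d$ by (D1). Compute $y$ and $\hat d$ by (D2), using a new independent random number.

*Step 4:* Let $x_{k+1}$ be the one of $x$, $x+d$, $y+\hat d$ with the smallest value of $\Phi$. Set $k:=k+1$ and go to Step 2.

We assume exact arithmetic and measurable rules for choosing the steps. A terminated sequence is continued as a constant.

**Theorem 2.1** Let (A1) hold, and let $x_k$ be generated by Algorithm 2.1.

(a) If (A2) and (A3) hold, then for every $k\ge1$,

$$\mathbb E\|f(x_{k+1})\|\le C^4LD^2\,(410/k)^3. \tag{13}$$

The expected number of iterations needed to reach $\|f\|\le\epsilon$ is at most $1+615\,(C^4LD^2/\epsilon)^{1/3}$.

(b) In every run in which (2) holds at the iterates, $\lim_{k\to\infty}\|f(x_k)\|=0$. If (A2) also holds, then in such a run $\|f(x_{k+1})\|\le20800\,C^2LD^2/k$ for every $k\ge1$.

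**Proof:** Suppose that a nonincreasing sequence $u_k\ge0$ satisfies $u_{k+1}\le(1-4/k)u_k+\alpha_k$ for all integers $k\ge k_0$, where $k_0\ge4$ is real and $\alpha_k\ge0$. Since $k^4(1-4/k)\le(k-1)^4$, multiplication by $k^4$ and summation give

$$u_{k+1}\le\min(1,k_0/k)^4\,u_1+k^{-4}\sum_{k_0\le i\le k}i^4\alpha_i,\qquad k\ge1. \tag{14}$$

The numbers $\mu_k=\Phi(x_k)$ are nonincreasing and at most $\|f(x_0)\|$. By (5), all iterates lie in $\mathcal L$.

We prove (b) first. By Lemma 2.3, (14) applies with

$$u_k=\mu_k,\qquad k_0=320C^2,\qquad\alpha_i=(4/5)\Gamma(200CD/i).$$

Since $i\alpha_i\to0$, we get $\mu_k\to0$, and $f(x_k)\to0$ by (6). In particular, the compact set $\mathcal L$ contains a root $x^\star$.

Under (A2) we have $\|f(x_0)+J(x_0)(x^\star-x_0)\|\le LD^2/2$. Hence $\|f(x_0+d_0)\|\le3LD^2/2$, and (6) gives

$$\mu_1\le2LD^2. \tag{15}$$

Moreover, $\alpha_i\le16000\,C^2LD^2/i^2$. Thus (14) gives $\mu_{k+1}\le16640\,C^2LD^2/k$, and (6) completes the proof of (b).

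Under the assumptions of (a), part (b) applies to every run, so (15) holds. We apply Lemma 2.5 conditionally on the past. Then (14) holds with

$$u_k=\mathbb E\mu_k,\qquad k_0=80C,\qquad\alpha_i=20\cdot40^4\,C^4LD^2/i^4.$$

Consequently,

$$\mathbb E\|f(x_{k+1})\|\le(5/4)\,(2\cdot80^3+20\cdot40^4)\,C^4LD^2/k^3,$$

which implies (13). Finally, put $a=410(C^4LD^2/\epsilon)^{1/3}$. By Markov's inequality, more than $k$ iterations are needed with probability at most $(a/k)^3$. The expected number is therefore at most $1+\int_0^\infty\min(1,(a/t)^3)\,dt=1+3a/2$. □

**Corollary 2.1** Let $J$ have Lipschitz constant $L$ and satisfy $\|J^{-1}\|\le1/\sigma$ on $\mathbb R^n$. Let (A3) hold, let $C$ and $\sigma$ be known, and let $H=L\|f(x_0)\|/\sigma^2>1$. Then Algorithm 2.1 with restarts reaches $\|f\|\le\sigma^2/L$ in an expected number $O(C^{4/3}H^{1/3})$ of iterations. From that point the Newton method converges quadratically.

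**Proof:** By Hadamard's theorem (Ref. 13), a continuously differentiable mapping of $\mathbb R^n$ into itself with uniformly bounded $J^{-1}$ is a diffeomorphism onto $\mathbb R^n$. Thus $f^{-1}$ has Lipschitz constant $1/\sigma$, and (A1) holds with $D=3\|f(x_0)\|/\sigma$.

Whenever the residual has been halved, restart from the current point with the corresponding $D$. The level sets shrink, so (A3) persists. By Theorem 2.1, stage $i=0,1,\dots$ takes at most $1+615(18\,C^42^{-i}H)^{1/3}$ iterations in expectation. It is needed only if $2^{-i}H>1$, and summation gives the bound. The last assertion follows from the estimate $\|f(x^+)\|\le L\|f(x)\|^2/(2\sigma^2)$ for a Newton step. □

The algorithm does not use $L$. If $J$ is only Hölder continuous with exponent $0<\nu\le1$, then (14) holds with $\alpha_i=O(i^{-2-2\nu})$, and the same algorithm gives $\mathbb E\|f(x_k)\|=O(k^{-1-2\nu})$ under (A1) and (A3).

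Knowledge of $C$ and $D$ can also be avoided when $J$ is globally Lipschitz and $D\ge1$. Start one run with the data $(2^i,2^j)$ for each pair $i,j\ge1$, and in round $N$ advance it to $\lfloor N/(ij)^2\rfloor$ iterations. The first $N$ rounds cost fewer than $3N$ iterations. The assumptions remain true when $C$ and $D$ are enlarged, so the bound on the expected number of iterations grows only by a factor $O(\log^2(2C)\log^2(2D))$.

## 3. Worst-Case Optimality

We report no numerical experiments, and the absolute constants in Theorem 2.1 are large. This section shows that the order of (13) cannot be improved. A *method with $k$ evaluations* is any deterministic or randomized procedure that knows $x_0,C,L,D$, obtains $f$ and $J$ at $k$ adaptively chosen points, and returns a point $\hat x$.

**Theorem 3.1** There are absolute constants $C_0,c_0>0$ with the following property. Let $C\ge C_0$, $L>0$, $D>0$, and let $k\ge C^3$ be an integer. Then there is a dimension $n=O(k^6)$ such that, for every method with $k$ evaluations, some smooth mapping $f:\mathbb R^n\to\mathbb R^n$ satisfying (A1)-(A3) gives

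$$\|f(\hat x)\|\ge c_0\,C^4LD^2/k^3$$

with probability at least $1/2$.

The proof uses Problem 4.1 and the two lemmas of the Appendix. Hiding random directions behind locally constant functions is a standard device (see Ref. 14). The work specific to our setting is to do this while preserving (2) on a bounded level set.

**Proof:** With the constants $K_1,K_2$ of Lemma 4.1, take Problem 4.1 with

$$c=C/K_1,\qquad T=72(k+2),\qquad m=\lceil72(k+1)/(\delta\eta)^2\rceil.$$

These parameters are admissible if $C_0$ is large, and $n=2+Tm=O(k^6)$. Choose each $a_j$ independently and uniformly among the $m$ coordinate vectors of its block. Fix the random choices of the method, and count $\hat x$ as query number $k+1$.

Say that a query *opens* the index $j$ if its coordinate $s$ lies in $I_j$. Let $O_i$ be the set of indices opened by the first $i$ queries. Then $|O_i|\le k+1=T/72-1$. Call query $i$ *regular* if it satisfies (20) with $O=O_i$.

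Consider a simulated run in which every query, regular or not, is answered by the rule in Lemma 4.2. The method may be continued arbitrarily if the answers become inconsistent. These answers use only opened vectors. Conditionally on the history and on query $i$, the vectors $a_j$ with $j\notin O_i$ are therefore still independent and uniform.

If $\|w\|<6$, at most $36/(\delta\eta)^2$ coordinates of $w$ have modulus at least $\delta\eta$. Hence query $i$ fails to be regular with probability at most

$$\frac{36}{(\delta\eta)^2m}\le\frac1{2(k+1)}.$$

With probability at least $1/2$, all queries are regular. In that event Lemma 4.2 shows by induction that the true and simulated runs coincide, and that $\|f(\hat x)\|\ge1/2$. By averaging, some fixed choice of $a_1,\dots,a_T$ has this property with probability at least $1/2$ over the random choices of the method.

It remains to scale the family. Replace $f(x)$ by $\lambda f(x_0+40(x-x_0)/D)$, where

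$$\lambda=\frac{LD^2c^4}{1600\,K_2T^3}.$$

This preserves (2) and does not affect the argument above. By Lemma 4.1, (A1)-(A3) hold with the prescribed constants. The residual bound becomes $\lambda/2\ge c_0C^4LD^2/k^3$. □

## 4. Appendix

The trajectories of the following system wind slowly inward around an axis. On the way they are displaced in $T$ hidden directions, and the residual stays large unless a fixed fraction of these displacements is reproduced.

Fix a smooth nonincreasing function $b$ with $b=1$ on $(-\infty,0]$, $b=0$ on $[1,\infty)$ and $|b'|\le2$. Put $\delta=1/100$ and

$$q(t)=-b(|t|/\delta-1)\,t^2-b(|t+6|/\delta-1)\,(t^2-36),\qquad\chi(t)=t^2+q(t).$$

Then $q$ is smooth with compact support, $|q|\le1/2$ and $\chi\ge0$. Also $\chi(t)=0$ for $|t|\le\delta$, and $\chi(t)=36$ for $|t+6|\le\delta$.

**Problem 4.1** Let $c\ge c_1$, let $T\ge c^3$ and $m\ge1$ be integers, and put $\eta=\epsilon_0c^2/T^2$. The absolute constants $c_1\ge1400$ and $0<\epsilon_0\le1/48$ are fixed in the proof of Lemma 4.1.

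Write $x=(\xi,w)\in\mathbb R^2\times\mathbb R^{Tm}$ and regard both factors as subspaces of $\mathbb R^n$. Let $r=\|\xi\|$ and $s=r-10$, and let $e_r,e_\varphi$ be the radial and angular unit vectors in the $\xi$-plane. Let $e_0$ be a fixed unit vector in the $w$-space. Divide $w$ into $T$ blocks of length $m$, and let $a_j$ be a coordinate vector in block $j$. Define

$$
\begin{aligned}
b_j(s)&=b(T(s-4)-j+1), & \gamma(s)&=6\eta\sum_{j=1}^Tb_j(s)a_j,\\
v&=w-\gamma(s), & t_j&=a_j^Tv/\eta,\\
G&=\frac1T\sum_{j=1}^T\big[t_j^2+(1-b(s-3))q(t_j)\big], & \phi&=s^2+\|w\|^2+G-24,\\
V&=se_r+s\gamma'(s)+b(s-2)v, & u&=e_\varphi+V/c,
\end{aligned}
$$

and

$$f=b(\phi-9)\,\phi\,u+10\,(1-b(\phi-9))\,e_0,\qquad x_0=((15,0),0).$$

The derivatives of $b_j$ vanish outside the interval $I_j=(4+(j-1)/T,\,4+j/T)$, and these intervals are disjoint. Each summand of $G$ is a convex combination of $t_j^2$ and $\chi(t_j)$, so $G\ge0$. On the set $\Omega=\{\phi\le10\}$ we therefore have $|s|<6$, $\|w\|<6$ and $G\le34$. Outside $\Omega$, and in particular near $\xi=0$, we have $f=10e_0$. Thus $f$ is smooth.

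**Lemma 4.1** There are absolute constants $K_1,K_2\ge1$ such that Problem 4.1 satisfies (A1)-(A3) with $C=K_1c$, $D=40$ and $L=K_2T^3/c^4$.

**Proof:** The letter $K$ denotes absolute constants. Since $\eta T\le\epsilon_0$,

$$\|\gamma\|\le1/4,\quad\|\gamma'\|\le1/4,\quad\|\gamma''\|\le K\epsilon_0c^2,\quad\|\gamma'''\|\le Kc^2T. \tag{16}$$

On $\Omega$ we have $\|V\|<14$ and $V\perp e_\varphi$, so $1\le\|u\|\le1.01$. Since also $e_0\perp e_\varphi$,

$$\|f\|\ge|\phi|\ \text{ if }\phi\le9,\qquad\|f\|\ge9/\sqrt2-0.1>6\ \text{ if }\phi\ge9. \tag{17}$$

We have $\phi(x_0)=1$ and $\|f(x_0)\|\le1.01$. Hence $\mathcal L\subset\{|\phi|\le3\}\subset\Omega$, and (A1) holds with $D=40$.

We next verify (2) where $|\phi|\le3$. Let $\partial_V$ denote differentiation along $V$, and put $\beta=b(s-2)$. Then $\partial_Vs=s$ and $\partial_Vv=\beta v$, so $\partial_Vt_j=\beta t_j$ and

$$\partial_V\phi=2s^2+2w^T(s\gamma'+\beta v)+\partial_VG.$$

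There are three cases.

- If $s\le2$, then $\beta=1$ and $\gamma'=0$, so $\partial_V\phi=2(\phi+24)-2w^T\gamma\ge39$.
- If $2\le s\le3$, then $\gamma'=0$ and $\partial_VG=2\beta G\ge0$, so $\partial_V\phi\ge8-3=5$.
- If $s\ge3$, then $\beta=0$ and $|\partial_VG|\le s$, so $\partial_V\phi\ge s(2s-4)\ge6$.

The function $\phi$ is invariant under rotations of $\xi$. Therefore

$$g:=\partial_u\phi=\partial_V\phi/c\ge5/c. \tag{18}$$

Direct differentiation gives

$$\partial_VV=se_r+s\gamma'+s^2\gamma''+\big(sb'(s-2)+\beta^2\big)v,$$

$$\partial_uu=-\frac{e_r}{r}+\frac{s\,e_\varphi}{cr}+\frac{\partial_VV}{c^2},\qquad u^T\partial_uu=\frac{V^T\partial_VV}{c^3}.$$

By (16), $\|\partial_VV\|\le K(1+\epsilon_0c^2)$ with $K$ independent of $\epsilon_0$. We now fix $\epsilon_0$ small and $c_1$ large enough that

$$\|\partial_uu\|\le K,\qquad|u^T\partial_uu|\le1/c. \tag{19}$$

Near the points considered, $f=\phi u$, so $Jf=\phi(gu+\phi\,\partial_uu)$. From (18) and (19),

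$$f^TJf\ge\phi^2(g-3/c)\ge(2/5)\phi^2g,\qquad\|f\|\|Jf\|\le K\phi^2(g+1)\le Kc\,\phi^2g.$$

This proves (A3) with $C=K_1c$.

For (A2) it suffices to bound the second derivative of $f$ on $\Omega$. Put $\Lambda=T^3/c^4$. Then $1/(\eta^2T)\le K\Lambda$, and $T\ge c^3$ implies $\Lambda\ge T^{5/3}\ge\max(T^{3/2},cT,c^2)$.

Let $t=(t_1,\dots,t_T)$. Since $G\le34$, and since at most one $b_j$ has nonzero derivatives at any point,

$$\|t\|\le6\sqrt T,\qquad\|\nabla t\|\le K/\eta,\qquad\|\nabla^2t\|\le KT^2.$$

As a function of $(s,t)$, the function $G$ satisfies

$$|G_s|+|G_{ss}|\le K,\qquad\|G_t\|+\|G_{st}\|\le K/\sqrt T,\qquad\|G_{tt}\|\le K/T.$$

The chain rule gives

$$\|\nabla\phi\|\le K\sqrt\Lambda,\qquad\|\nabla^2\phi\|\le K(\Lambda+T^{3/2})\le K\Lambda.$$

By (16), $\|\nabla u\|\le Kc\le K\sqrt\Lambda$ and $\|\nabla^2u\|\le KcT\le K\Lambda$. Finally, $f=\psi_1(\phi)u+\psi_2(\phi)e_0$ with fixed smooth functions $\psi_1,\psi_2$ and $\phi\in[-24,10]$. Hence $\|\nabla^2f\|\le K_2\Lambda$. □

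**Lemma 4.2** Let $x=(\xi,w)$, and let $O\subset\{1,\dots,T\}$ have at most $T/72-1$ elements and contain $j$ whenever $s\in I_j$. Suppose that

$$\|w\|\ge6,\qquad\text{or}\qquad|a_j^Tw|<\delta\eta\ \text{ for all }j\notin O. \tag{20}$$

Then $\|f(x)\|\ge1/2$, and $f(x)$, $J(x)$ are given by a rule that uses only $x$ and the vectors $a_j$, $j\in O$.

**Proof:** If $\|w\|\ge6$, then $x\notin\Omega$, so $f(x)=10e_0$ and $J(x)=0$. Let $\|w\|<6$. For $j\notin O$ we have $b_j(s)\in\{0,1\}$ and $|t_j+6b_j(s)|<\delta$.

If $s\le4$, then all $b_j(s)=1$, and $G\ge(71/72)\cdot5.99^2>34$. Again $x\notin\Omega$, and the answer is the same.

If $s>4$, then near $x$ we have $G=T^{-1}\sum_j\chi(t_j)$ and $V=se_r+s\gamma'(s)$. For $j\notin O$, the term $\chi(t_j)$ is constant near $x$, with the known value $36b_j(s)$, and $b_j'(s)=b_j''(s)=0$. Hence $\phi$, $V$ and their first derivatives at $x$ can be computed without these vectors $a_j$. This gives the rule.

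It remains to bound the residual for $s>4$. If $s\ge5$, then $\phi\ge1$. If $4<s<5$, then $b_j(s)=1$ for at least $T(5-s)-1$ indices, and at least $T(5-s)-T/72$ of them lie outside $O$. Therefore

$$\phi\ge s^2-24+36(5-s)-1/2\ge1/2+26(5-s)\ge1/2.$$

In both cases (17) gives $\|f(x)\|\ge1/2$. □
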